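# The adversarial risk of one-hidden-layer networks that interpolate label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Paleka and Sanyal showed that interpolating label noise forces adversarial risk, at sample sizes that can be exponential in the dimension. They conjectured that polynomially many samples suffice for networks with one hidden layer. We study which polynomial is needed. For data such as the uniform distribution on the unit sphere in $\mathbb R^d$, consider a ReLU network with $k$ neurons that interpolates $m$ samples with noise rate $\eta$. We prove that its adversarial risk at Euclidean radius $\rho\gtrsim\sqrt{\log(kd)/d}$ is close to one once $\eta m\gtrsim k(\sqrt d+\rho^{-2}\log(kd))$. Nothing is assumed about the weights, the margin, or the training method. For $\rho\le d^{-1/4}$ the bound is optimal up to the logarithm, even if a poisoner chooses the flipped points. For larger radii we obtain the same rate under a weak margin condition. Finally, we show that a second hidden layer removes the effect.

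## 1 Introduction

A model can fit every wrong label in its training set and still predict well on fresh data (Bartlett et al., 2020). Sanyal et al. (2021) observed that the damage appears instead when test points are perturbed. Paleka and Sanyal (2023) proved this for every interpolating classifier, at a sample size governed by a covering number. They also showed that exponentially many samples can be necessary. Their Conjecture 1 proposes that $\mathrm{poly}(k,d)/\eta$ samples suffice for a network with one hidden layer of $k$ neurons.

The content of this conjecture lies in the polynomial. These networks have VC dimension $O(kd\log(kd))$ (Bartlett et al., 2019), so for much larger $\eta m$ they cannot interpolate at all. The question is whether vulnerability is forced while interpolation is still possible.

The closest earlier results are the laws of robustness. Bubeck et al. (2021) conjectured that fitting $m$ random labels with $k$ neurons requires Lipschitz constant $\Omega(\sqrt{m/k})$. Up to logarithms, Bubeck and Sellke (2021) proved this for polynomially bounded weights, and Shmalo (2026) for piecewise linear activations with arbitrary weights. See Peter (2026) for later developments, and Dohmatob (2021) and Peng and Yang (2026) for related results in regression.

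A large Lipschitz constant, however, does not imply that typical test points have adversarial examples. Von Berg et al. (2026) bound the mean distance to the decision boundary when the hypothesis class is finite. For infinite classes they assume bounded parameters and control a normalized output margin, which is only a lower bound on that distance. Concentration of measure does produce adversarial examples (Gilmer et al., 2018; Mahloujifar et al., 2019), but it needs a lower bound on the test error. Interpolating networks can have arbitrarily small test error.

We bound the adversarial risk itself, for arbitrary real weights. The main step shows that the error region of a narrow network, however small its measure, becomes large enough for concentration to apply after a very slight thickening.

**Overview.** Section 2 states the lower bound (Theorem 2). Section 3 shows that it is tight for $\rho\le d^{-1/4}$ and treats larger radii. Section 4 compares uniform noise with poisoning. Section 5 shows that two hidden layers escape the bound. Full proofs are in the appendices.

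## 2 Guaranteeing adversarial risk for one hidden layer

**Our setting.** Norms and balls are Euclidean unless indicated, and $C$ denotes an absolute constant that may change between occurrences. For a distribution $\mu$ and a ground truth $f^*$ with values in $\{0,1\}$, let
$$\mathcal R_\rho(f,\mu)=\mathbb P_{x\sim\mu}\big[\exists x'\in\mathcal B_\rho(x):\ f(x')\ne f^*(x)\big].$$
The training set has $m$ independent samples from $\mu$. Each label is flipped independently with probability $\eta\in(0,\frac12]$.

Let $\mathcal N_k$ be the class of classifiers $\mathbf 1\{g>0\}$, where $g$ is an affine function plus a linear combination of $k$ ReLUs of affine functions. All coefficients are arbitrary real numbers.

For comparison, we recall the bound for general interpolators.

**Theorem 1** (Paleka and Sanyal, 2023). *Suppose a compact set $\mathcal C$ with $\mu(\mathcal C)>0$ is covered by $N_0$ balls of radius $\rho/2$. If $m\ge\frac{8N_0}{\mu(\mathcal C)\eta}\log\frac{2N_0}\delta$, then with probability $1-\delta$ every interpolator has $\mathcal R_\rho(f,\mu)\ge\mu(\mathcal C)/4$.*

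On the sphere, covering a constant fraction of the mass requires $N_0$ exponential in $d$. No network of polynomial size interpolates that many noisy labels.

In place of $\mathcal C$ we use a component of $\mu$, such as one class. Call a distribution $\nu$ **$(c,\kappa)$-regular of dimension $d$**, with $c,\kappa\ge1$, if it is supported in a unit ball of a $d$-dimensional affine subspace and, identifying that subspace with $\mathbb R^d$:

- **(I)** $\nu(|h-\mathbb E_\nu h|\ge t)\le2e^{-dt^2/(2c)}$ for every 1-Lipschitz $h$ and every $t>0$;
- **(A)** $\nu(|\langle v,x\rangle-b|\le t)\le\kappa t$ for every unit vector $v$, every real $b$ and every $t>0$.

Condition (I) is the isoperimetry assumption of Bubeck and Sellke (2021). The uniform distributions on $\mathbb S^{d-1}$, $d\ge3$, and on $[0,d^{-1/2}]^d$ are regular with $c=O(1)$ and $\kappa=O(d)$; see Ledoux (2001) for (I).

**Theorem 2.** *Let $\mu\ge\alpha\nu$, where $\alpha>0$ and $\nu$ is $(c,\kappa)$-regular of dimension $d$. Put $\Lambda=\log(2\kappa kd)$, and let $\rho^2\ge Cc\Lambda/d$ and $\delta\in(0,1)$. If*
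$$m\ \ge\ \frac{Ck}{\alpha\eta}\Big(\sqrt d+\frac{c\Lambda}{\rho^2}\Big)\log\frac2\delta,$$
*then with probability at least $1-\delta$, every interpolating $f\in\mathcal N_k$ satisfies*
$$\mathcal R_\rho(f,\nu)\ \ge\ 1-4e^{-d\rho^2/(8c)}.$$

We have $\mathcal R_\rho(f,\mu)\ge\alpha\mathcal R_\rho(f,\nu)$. If $\mu$ is a mixture of regular distributions, applying the theorem to each component gives total risk close to one.

*Proof sketch.* Rounding the weights one at a time can destroy a decision region, because neurons may cancel to arbitrarily high precision. We instead round $k+1$ carefully chosen linear combinations of the weight vectors. This moves the decision region only slightly near any point that is close to at most $s$ of the neurons' hyperplanes. The rounded network is described by $\tilde O(kd+ks)$ bits and only $O(ks)$ real numbers.

A hyperplane is close to at most $O(d)$ of $n\approx\eta m$ random points, so we may take $s\approx1+kd/n$. For $n\gtrsim k\sqrt d$, the real parameters are then too few to matter. Counting shows that a slight thickening of each decision region has measure at least $\exp(-O(1+kd/n)\Lambda)$, and (I) finishes the proof. See Appendix A.

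Rescaling gives a statement on the domain of the conjecture.

**Corollary 3.** *Let $\mu$ be uniform on $[0,1]^d$ and let $r\ge C\sqrt{\log(2kd)}$. If $m\ge\frac{Ck}\eta\big(\sqrt d+\frac{d\log(2kd)}{r^2}\big)\log\frac2\delta$, then with probability at least $1-\delta$, every interpolating $f\in\mathcal N_k$ has $\mathcal R_r(f,\mu)\ge1-4e^{-r^2/C}$.*

*Remark 1.* A continuous piecewise linear activation with $J$ breakpoints is an affine function plus a combination of $J$ ReLUs. Our lower bounds therefore cover such activations, with $Jk$ in place of $k$.

## 3 Implications on sample size and width

We test Theorem 2 on a problem that is perfectly robust without noise. In the **two-sphere model**, $x=(z,b)$ is uniform on $\mathbb S^{d-1}\times\{-1,1\}\subset\mathbb R^{d+1}$, with $d\ge3$, and $f^*=\mathbf 1\{b>0\}$. Each class is regular, and the linear classifier $f^*$ has zero adversarial risk for $\rho<1$. Write $N$ for the number of flipped labels.

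**The bound is not vacuous.** The construction of Baum (1988) interpolates with $O(1+N/d)$ neurons. Split the flipped points of each class into groups of size at most $d$. Through each group pass a generic hyperplane, which misses all other training points. Then add to $b$ a thin tent function around each hyperplane, with the sign that reverses the prediction. The test error tends to zero with the width of the tents.

Thus, throughout the range $k\sqrt d\ll\eta m\ll kd$, interpolators with arbitrarily small test error exist. By Theorem 2, all of them are vulnerable at radius $O\big(\sqrt{k\log(kd)/(\eta m)}\big)$.

**The bound is tight.** Say that $f$ has *margin* $\gamma$ if it is constant on the $\gamma$-ball around each training point.

**Proposition 4.** *In the two-sphere model, let $0<\rho\le\frac18$. Give flipped labels to any $N$ points of the support, and then draw at most $m$ correctly labeled samples. There is $f\in\mathcal N_k$ with*
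$$k\le C\big(N\rho^2+\log(1/\rho)\big)\qquad\text{and}\qquad\mathcal R_\rho(f,\mu)\le ke^{-d\rho^2/2}$$
*that interpolates with margin $\rho/8$, with probability at least $1-mke^{-d\rho^2/2}$.*

*Proof sketch.* One neuron can cut off a cap at height about $\rho$ that contains about $\rho^{-2}$ flipped points. Bubeck et al. (2021) use similar caps for random points. See Appendix B.

Let $k^*(\rho)$ be the least width of an interpolator with $\mathcal R_\rho(f,\mu)\le\frac12$.

**Corollary 5.** *In the two-sphere model, suppose that $m\ge d$, that $\eta m\rho^2\ge C\log m$, and that $C\sqrt{(\log m)/d}\le\rho\le\min(\frac18,d^{-1/4})$. With probability at least $0.9$,*
$$\frac{\eta m\rho^2}{\log m}\ \lesssim\ k^*(\rho)\ \lesssim\ \eta m\rho^2 .$$

*Proof.* For the lower bound, apply Theorem 2 to both classes, using $\sqrt d\le\rho^{-2}$ and $\Lambda=O(\log m)$. For the upper bound, condition on the flipped samples and apply Proposition 4. A Chernoff bound gives $N\le2\eta m$ with probability at least $0.99$. ∎

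**Larger radii.** For $\rho>d^{-1/4}$, Theorem 2 gives only $k^*(\rho)=\tilde\Omega(\eta m/\sqrt d)$. Any inverse polynomial margin removes this restriction.

**Theorem 6.** *Let $\gamma,\rho\in(0,1]$, and consider only interpolators with margin $\gamma$. Then Theorem 2 holds with $\Lambda=\log(2kd/\gamma)$, without condition (A), and without the term $\sqrt d$.*

The proof is in Appendix C. By Proposition 4, this bound is tight up to logarithms all the way to constant radius.

## 4 Poisoned labels

Paleka and Sanyal (2023) also consider a poisoner, who inserts $\eta m$ mislabeled points of its choice before the clean points are sampled. For general interpolators, they show that uniform noise achieves half of the poisoner's risk, given a logarithmic factor more samples and twice the radius.

For one hidden layer, the two noise models can be compared at the same radius. Proposition 4 allows arbitrary flipped points. Hence, in the range of Corollary 5, $O(\eta m\rho^2)$ neurons suffice to interpolate robustly against any poisoner. Uniform noise with the same expected number of flips already requires $\Omega(\eta m\rho^2/\log m)$ neurons. Choosing the points gains at most a logarithmic factor.

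## 5 The role of depth

**A second hidden layer removes the effect.** One might expect Theorem 2 to follow from the number of parameters or the VC dimension. It does not: with two hidden layers, a constant number of weights per flipped label gives robustness at constant radius.

**Theorem 7.** *In the two-sphere model, let $d\ge100$ and $m\le1.01^d$. With probability at least $1-e^{-d/2}$, there is an interpolating ReLU classifier $f$ with two hidden layers, $O(d+N/d)$ neurons and $O(d+N)$ nonzero weights, such that $\mathcal R_{1/4}(f,\mu)\le e^{-d/100}$.*

*Proof sketch.* The first layer replaces $z$ by its sign vector, and the second applies Baum's construction. A generic hyperplane through a group of sign vectors contains only an exponentially small fraction of all sign vectors. So errors are confined to a few orthants. This is in the spirit of the example with which Bubeck and Sellke (2021) show that their weight bound is needed. See Appendix D.

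For instance, let $\eta$ be constant, $m=d^2$ and $\rho=d^{-1/4}$. One hidden layer interpolates with $O(d)$ neurons, but needs $\tilde\Theta(d^{3/2})$ to do so robustly. Two hidden layers interpolate robustly with $O(d)$ neurons.

**Is the term $\sqrt d$ necessary?** We have not determined $k^*(\rho)$ for $\rho>d^{-1/4}$, and our lower bounds do not address the usual $\ell_\infty$ radii. By Theorem 6, a network that beats the rate $\eta m\rho^2$ by a power of $d$ must have margin $\exp(-d^{\Omega(1)})$. We expect that this does not help.

**Conjecture 1.** For the uniform distribution on the sphere and $\rho\le1$, Theorem 2 holds without the term $\sqrt d$.

## A Proof of Theorem 2

A network restricted to an affine subspace is a network of the same width. Confining the adversary to that subspace can only lower the risk. So we may assume that $\nu$ is supported in the unit ball of $\mathbb R^d$.

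Put $K=k+1$ and $\bar x=(x,1)$. After rescaling the neurons, $g(x)=g_W(\bar x)$, where $W\in\mathbb R^{K\times(d+1)}$ has unit rows $w_0,\dots,w_k$, $a\in\mathbb R^K$, and
$$g_U(u)=a_0(Uu)_0+\sum_{j=1}^ka_j\,\mathrm{ReLU}\big((Uu)_j\big).$$

A *decision region* is a set $A=\{x\in\mathbb R^d:g(x)\in I\}$, where $I=(0,\infty)$ or $I=(-\infty,0]$. Write $A^{+t}=A+\mathcal B_t(0)$. Call $x$ *$(s,\Delta)$-uncrowded* if $|\langle w_j,\bar x\rangle|\le\Delta$ for at most $s$ indices $j\ge1$.

The main step needs no regularity.

**Proposition 8.** *Let $\nu$ be any distribution on the unit ball. Let $s\ge1$ be an integer, $\Delta\in(0,1]$ and $n\ge32ks$. With probability at least $1-e^{-n}$ over independent $x_1,\dots,x_n\sim\nu$, the following holds for all networks with $k$ neurons. If a decision region $A$ contains at least $n/2$ sample points that are $(s,\Delta)$-uncrowded, then*
$$\nu(A^{+\Delta})\ge\exp\Big(-C\Big(\frac{kd}n+s\Big)\log\frac{2kd}\Delta\Big).$$

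### A.1 Tools

We use two standard facts. Signs take values in $\{-,0,+\}$.

- **(F1)** Any $Q$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDQ)^p$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995).
- **(F2)** For a real matrix $H$, the set of pairs $(\operatorname{sign}t,\operatorname{sign}Ht)$ over all vectors $t$ is determined by the signs of the square minors of $H$. This says that the chirotope of $H$ stacked below an identity matrix determines its covectors (Björner et al., 1999, Chapter 3).

The first lemma adapts the maximal determinant argument behind Auerbach bases and barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 9.** *Let $\varphi$ be a seminorm on $\mathbb R^K$, and let $\mathcal T$ be a finite union of subspaces that spans $\mathbb R^K$. There is a basis $\tau_1,\dots,\tau_K\in\mathcal T$ such that every $\tau=\sum_lt_l\tau_l\in\mathcal T$ satisfies $|t_l|\varphi(\tau_l)\le\varphi(\tau)$ for all $l$.*

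*Proof.* Let $Z$ be the span of $\mathcal T\cap\ker\varphi$. Choose a basis $\tau_1,\dots,\tau_q$ of $Z$ from that set. For each subspace $E$ in the union, $E\cap\ker\varphi\subset Z$. Hence the image of $\{\tau\in\mathcal T:\varphi(\tau)\le1\}$ in $\mathbb R^K/Z$ is compact, and it spans this quotient.

We can therefore choose $\tau_{q+1},\dots,\tau_K\in\mathcal T$ with $\varphi(\tau_l)\le1$ to maximize $|\det(\tau_1,\dots,\tau_K)|$, and the maximum is positive. The claim is trivial for $l\le q$. Let $l>q$. If $\varphi(\tau)=0$, then $\tau\in Z$ and $t_l=0$. If $\varphi(\tau)=1$, then Cramer's rule and maximality give $|t_l|\le1$. The general case follows by scaling. ∎

The second lemma converts a relative error in the weights into a small movement of the input.

**Lemma 10.** *Let $E\subset\mathbb R^K$ be a subspace, and suppose $\|(U'-U)^\top\tau\|\le\theta\|U^\top\tau\|$ for all $\tau\in E$. For every $u$ there is $h$ with $\|h\|\le\theta\|u\|$ such that $\tau^\top U(u+h)=\tau^\top U'u$ for all $\tau\in E$.*

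*Proof.* By the hypothesis, $U^\top\tau\mapsto\tau^\top(U'-U)u$ is a well-defined linear functional on $U^\top E$ of norm at most $\theta\|u\|$. Let $h\in U^\top E$ represent it. ∎

### A.2 Proof of Proposition 8

Set
$$\ell=\log\frac{2kd}\Delta,\qquad\beta=\frac\Delta8,\qquad\varepsilon=\frac{\beta}{3\sqrt{d+1}}\le\frac\beta4.$$
Fix an $(\varepsilon/K)$-net $\mathcal V$ of the unit sphere of $\mathbb R^{d+1}$ with $\log|\mathcal V|\le Cd\ell$.

**Step 1: rounding the network.** Fix a network $(a,W)$ and a decision region $A$. For $1\le j\le k$, choose $\tilde w_j\in\mathcal V$ within distance $\varepsilon$ of $w_j$. For $x$ in the unit ball, define
$$\sigma_j(x)=\mathbf 1\{\langle\tilde w_j,\bar x\rangle>0\},\qquad S(x)=\{j\ge1:|\langle\tilde w_j,\bar x\rangle|\le3\beta\}.$$
Let $G$ be the set of such $x$ with $|S(x)|\le s$. Since $3\beta+\sqrt2\varepsilon\le\Delta$, the set $G$ contains every uncrowded point of the ball. Let $\Sigma$ be the set of patterns $\sigma(x)$. By (F1), $|\Sigma|\le(8ek)^d$.

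For $\sigma\in\{0,1\}^k$, put $\tau(\sigma)=(a_0,a_1\sigma_1,\dots,a_k\sigma_k)$. Let $\mathcal T$ be the union of the subspaces
$$E(\sigma,S)=\operatorname{span}\big(\{\tau(\sigma)\}\cup\{e_j:j\in S\}\big),\qquad\sigma\in\Sigma,\quad S\subset\{0,\dots,k\},\quad|S|\le s.$$
It contains all coordinate vectors. Apply Lemma 9 with $\varphi(\tau)=\|W^\top\tau\|$.

Put $r_l=\|W^\top\tau_l\|$, and choose $v_l\in\mathcal V$ with $\|r_lv_l-W^\top\tau_l\|\le r_l\varepsilon/K$. Define $\hat W$ by $\hat W^\top\tau_l=r_lv_l$ for all $l$. For $\tau=\sum_lt_l\tau_l\in\mathcal T$,
$$\|(\hat W-W)^\top\tau\|\le\frac\varepsilon K\sum_l|t_l|r_l\le\varepsilon\|W^\top\tau\|\le2\varepsilon\|\hat W^\top\tau\|.\tag{1}$$
The last inequality follows from the preceding ones and $\varepsilon\le\frac12$. Taking $\tau=e_j$ shows that row $j\ge1$ of $\hat W$ is within $2\varepsilon$ of $\tilde w_j$.

**Step 2: the decision region barely moves.** Define
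$$B=\{x\in G:\ g_{\hat W}(\bar x+h)\in I\text{ for some }h\text{ with }\|h\|_1\le\beta\}.$$
We claim that
$$A\cap G\ \subset\ B\ \subset\ A^{+\Delta}.\tag{2}$$

Let $x\in G$, $U\in\{W,\hat W\}$ and $\|u-\bar x\|\le2\beta$. Then $\|u\|\le2$, and for $j\ge1$,
$$|(Uu)_j-\langle\tilde w_j,\bar x\rangle|\le4\varepsilon+2\beta\le3\beta.$$
So each neuron outside $S(x)$ has activation pattern $\sigma_j(x)$ at $u$, and
$$g_U(u)=\tau(\sigma(x))^\top Uu+\sum_{j\in S(x)}a_j\big[\mathrm{ReLU}((Uu)_j)-\sigma_j(x)(Uu)_j\big].\tag{3}$$
The right side depends on $(U,u)$ only through the numbers $\tau^\top Uu$ for $\tau$ in the subspace $E_x=E(\sigma(x),S(x))\subset\mathcal T$.

Suppose $x\in A\cap G$. By (1), Lemma 10 applies on $E_x$ with $U=\hat W$, $U'=W$, $\theta=2\varepsilon$ and $u=\bar x$. It gives $h$ with $\|h\|\le3\varepsilon$, hence $\|h\|_1\le\beta$. By (3), $g_{\hat W}(\bar x+h)=g_W(\bar x)\in I$. Thus $x\in B$.

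Now suppose $x\in B$, with witness $h$. Apply Lemma 10 on $E_x$ with $U=W$, $U'=\hat W$, $\theta=\varepsilon$ and $u=\bar x+h$. Together with (3), it gives $u'$ with $\|u'-\bar x\|\le\beta+2\varepsilon\le2\beta$ and $g_W(u')=g_{\hat W}(u)\in I$.

Write $u'=(y,t)$, so that $t\ge\frac34$. By homogeneity $y/t\in A$. Also
$$\|y/t-x\|\le\frac{\|y-x\|+|1-t|}t\le\frac{4\beta}t\le\Delta.$$
This proves (2).

**Step 3: counting the sets $B$.** Let $\mathfrak B$ be the family of all sets $B$ that arise in this way. Each is specified by a discrete *type* and a real parameter $\omega$.

- The type lists $I$, the vectors $\tilde w_j$ and $v_l$, and for each $l$ a pair $(\sigma^l,S^l)$ with $\tau_l\in E(\sigma^l,S^l)$. The number of types is at most
$$2|\mathcal V|^k\big(|\mathcal V||\Sigma|(K+1)^s\big)^K\le e^{C(kd+ks)\ell}.$$
- The parameter $\omega$ lists $a$, the numbers $r_l$, and the at most $s+1$ coefficients that express each $\tau_l$ in the generators of $E(\sigma^l,S^l)$. Its dimension is $p\le K(s+3)\le8ks\le n/4$.

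Fix a type. This fixes $G$, $\sigma(\cdot)$ and $S(\cdot)$. The invertible matrix $T$ with rows $\tau_l^\top$ has entries of degree at most two in $\omega$, and $T\hat W$ has rows $r_lv_l^\top$. Hence the entries of $(\det T)^2\hat W$ are polynomials in $\omega$ of degree less than $4K$.

Fix $x\in G$. By (3), $x\in B$ if and only if there are a pattern $\pi\in\{0,1\}^k$ agreeing with $\sigma(x)$ outside $S(x)$, and a nonzero nonnegative combination $u$ of the $2d+2$ vectors $\bar x\pm\beta e_i$, such that
$$(2\pi_j-1)(\hat Wu)_j\ge0\quad(j\in S(x)),\qquad\tau(\pi)^\top\hat Wu\in I.$$
Here we used that these conditions are unchanged when $u$ is scaled by a positive number.

Let $H_\pi$ be the matrix of the values of these at most $s+1$ linear forms at the $2d+2$ vectors, multiplied by $(\det T)^2$. By (F2), the signs of its minors determine whether $u$ exists. There are at most $2^s$ patterns $\pi$, each with at most $(2d+3)^{s+1}$ minors. So membership of $x$ in $B$ is determined by the signs of at most $(4d+6)^{s+1}$ polynomials in $\omega$, of degree at most $4K(s+1)$.

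Let $M\ge1$ be an integer. By (F1), the logarithm of the number of subsets that $\mathfrak B$ cuts out of any $nM$ points is at most
$$C(kd+ks)\ell+p\,(Cs\ell+\log n+\log M)\ \le\ C(kd+ns)\ell+\frac n4\log M.\tag{4}$$
For the last step, note that $p\log n=p\log(n/p)+p\log p\le n+n\log(8ks)$.

**Step 4: symmetrization.** We use a large ghost sample, as in Komlós et al. (1992). Let $\mathcal E$ be the event that some $B\in\mathfrak B$ with $\nu(B)\le1/M$ contains at least $n/2$ sample points. The events here are projections of Borel sets, hence measurable after completion.

Extend the sample to an $n\times M$ table of independent draws from $\nu$, with the sample as first column. Let $\mathcal E'$ be the event that some $B\in\mathfrak B$ contains at least $n/2$ entries of the first column and at most $3n$ entries in total. A witness for $\mathcal E$ contains at most $n$ entries of the other columns in expectation. Markov's inequality gives $\mathbb P(\mathcal E')\ge\frac12\mathbb P(\mathcal E)$.

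Permuting each row independently at random preserves the distribution of the table. Condition on the table before permuting. Fix a set of entries with $n_i$ entries in row $i$, where $\sum_in_i\le3n$. Let $X$ count those that land in the first column. Then
$$\mathbb P(X\ge n/2)\le M^{-n/2}\,\mathbb EM^X\le M^{-n/2}\prod_i(1+n_i)\le M^{-n/2}e^{3n}.$$
A union bound using (4) yields
$$\mathbb P(\mathcal E)\le2\exp\Big(C(kd+ns)\ell+3n-\frac n4\log M\Big).$$
This is at most $e^{-n}$ for $M=\lceil\exp(C'(kd/n+s)\ell)\rceil$, with $C'$ a large absolute constant.

Suppose $\mathcal E$ fails, and $A$ contains at least $n/2$ uncrowded sample points. By (2), these lie in $B$. Hence $\nu(A^{+\Delta})\ge\nu(B)>1/M$. ∎

### A.3 Completing the proof

Condition (A) implies, for every unit $w=(v,b)\in\mathbb R^{d+1}$,
$$\nu(|\langle w,\bar x\rangle|\le t)\le3\kappa t.\tag{5}$$
This is immediate if $\|v\|\ge\frac12$. Otherwise $|\langle w,\bar x\rangle|\ge\frac{\sqrt3-1}2>\frac13$ on the unit ball, which also gives (5).

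**Lemma 11.** *Assume (A), and put $\Delta=(9\kappa n)^{-2}$ and $s=\lceil24kd/n\rceil$. With probability at least $1-\Delta^{d+1}$, for every network at least half of $x_1,\dots,x_n$ are $(s,\Delta)$-uncrowded.*

*Proof.* Take a $\Delta$-net of the unit sphere of $\mathbb R^{d+1}$ of size at most $(3/\Delta)^{d+1}\le\Delta^{-2(d+1)}$. Fix a net point $w'$. By (5), the probability that at least $6(d+1)$ samples satisfy $|\langle w',\bar x_i\rangle|\le3\Delta$ is at most
$$(9\kappa n\Delta)^{6(d+1)}=\Delta^{3(d+1)}.$$
So with probability at least $1-\Delta^{d+1}$, this happens for no net point.

On that event, each unit $w$ has at most $12d$ samples with $|\langle w,\bar x_i\rangle|\le\Delta$. A network has at most $12kd$ such incidences. Hence at most $12kd/s\le n/2$ samples have more than $s$ of them. ∎

*Proof of Theorem 2.* Let $C_0$ be a large absolute constant, and take the constant in the theorem sufficiently large compared with $C_0$. Put
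$$n=\big\lceil64k\sqrt d+C_0ck\Lambda/\rho^2\big\rceil\le66kd.$$
Take $s$ and $\Delta$ from Lemma 11. Then $32ks\le768k^2d/n+32k\le n$. Also $\Delta\le\rho/4$ and $\log(2kd/\Delta)=O(\Lambda)$.

Apply Proposition 8 and Lemma 11. With probability at least $1-e^{-n}-\Delta^{d+1}$, every decision region $A$ containing $x_1,\dots,x_n$ satisfies
$$\nu(A^{+\rho/4})\ge\exp\big(-C_1(1+kd/n)\Lambda\big)\ge\exp\Big(-\frac{2C_1d\rho^2}{C_0c}\Big)>2e^{-d\rho^2/(32c)}.\tag{6}$$
Here $C_1$ does not depend on $C_0$. The last inequality holds for large $C_0$, since $d\rho^2/c\ge C_0\log2$.

Let $h=\operatorname{dist}(\cdot,A)$, which is 1-Lipschitz. If $\mathbb E_\nu h\ge\rho/2$, then (I) with $t=\rho/4$ contradicts (6). So $\mathbb E_\nu h<\rho/2$, and (I) with $t=\rho/2$ gives
$$\nu(A^{+\rho})\ge\nu(h<\rho)\ge1-2e^{-d\rho^2/(8c)}.\tag{7}$$

It remains to find such samples in both decision regions. Generate each input from $\nu$ with probability $\alpha$, and from the remaining part of $\mu$ otherwise. Independently, force its label to be $1$ with probability $\eta$, force it to be $0$ with probability $\eta$, and otherwise keep the true label. This produces the required training distribution. The inputs from $\nu$ with a given forced label are independent draws from $\nu$.

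By a Chernoff bound, a block of $\lceil4n/(\alpha\eta)\rceil$ samples contains $n$ such inputs for each label, except with probability $2e^{-n}$. So with probability at least $\frac12$, (7) holds for both decision regions of every network that interpolates the block. The training set contains $\lceil\log_2(1/\delta)\rceil$ disjoint blocks, and one of them succeeds with probability at least $1-\delta$.

A point within distance $\rho$ of both decision regions is vulnerable, whatever its true label. By (7), such points have $\nu$-measure at least $1-4e^{-d\rho^2/(8c)}$. ∎

## B Proof of Proposition 4

Put $q=\lfloor1/(32\rho^2)\rfloor\ge2$. Take any set of at most $q$ unit vectors. Let $v$ be a uniform unit vector in their span, which has dimension $q'\le q$. Each $z$ in the set has $\mathbb E\langle v,z\rangle^2=1/q'$ and $\mathbb E\langle v,z\rangle^4\le3/q'^2$. By the Paley–Zygmund inequality and symmetry,
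$$\mathbb P\big(\langle v,z\rangle\ge4\rho\big)\ge\tfrac12\,\mathbb P\big(\langle v,z\rangle^2\ge1/(2q')\big)\ge\tfrac1{24}.$$
So some cap $\{\langle v,z\rangle\ge4\rho\}$ contains at least a $\frac1{24}$ fraction of the set.

Choosing caps greedily covers the flipped points of each class with at most $24N/q+24\log q+1$ caps. Let $v_1,\dots,v_k$ be the centers of all these caps, and let $b_j\in\{-1,1\}$ indicate the sphere for which cap $j$ was chosen. Define $f=\mathbf 1\{g>0\}$, where
$$g(z,b)=b-\frac2\rho\sum_{j=1}^kb_j\,\mathrm{ReLU}\Big(\langle v_j,z\rangle-3\rho-\frac{1-b_jb}2\Big).$$
Each preactivation is 2-Lipschitz.

Consider the ball of radius $\rho/8$ around a flipped point $(z,b)$. On it, all neurons with $b_j=-b$ vanish, and some neuron with $b_j=b$ is at least $3\rho/4$. Hence $b\cdot g\le1+\rho/8-\frac32<0$ on this ball, and $f$ outputs the flipped label.

Now suppose a point $(z,b)$ of the support has $\langle v_j,z\rangle\le\rho$ for all $j$. Then all neurons vanish on its $\rho$-ball, and $f$ is correct on that ball. The other points have measure at most $ke^{-d\rho^2/2}$, by the cap bound $\mathbb P(\langle v,z\rangle\ge\rho)\le e^{-d\rho^2/2}$ (Ball, 1997). This bounds the risk. A union bound over the clean samples gives interpolation with the stated margin. ∎

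## C Proof of Theorem 6

Decrease $\gamma$ if necessary so that $\gamma\le1/(8\sqrt d)$. This changes $\Lambda$ by at most a constant factor and ensures $2\gamma\le\rho/4$. Put
$$n=\lceil C_0ck\Lambda/\rho^2\rceil\ge32k,\qquad\Delta=\frac{\gamma}{24kd}.$$

Given independent $x_i\sim\nu$, let $x_i'=(1-\frac\gamma2)x_i+\frac\gamma2\xi_i$, where the $\xi_i$ are independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$. The law $\nu'$ of $x_i'$ is supported in the unit ball, and $\|x_i'-x_i\|\le\gamma$. Let $e^{-L}$ be the lower bound of Proposition 8 with $s=1$, so that $L=O((1+kd/n)\Lambda)$.

Call $(x_i)$ *bad* if some decision region $A$ contains every $\mathcal B_\gamma(x_i)$ and has $\nu(A^{+2\gamma})<e^{-L}$. Fix a bad sample and a network witnessing this. Then all $x_i'$ lie in $A$, and
$$\nu'(A^{+\Delta})\le\nu(A^{+2\gamma})<e^{-L}.$$

Every unit vector has a coordinate of size at least $d^{-1/2}$. Hence, conditionally on $x_i$, the law of $x_i'$ satisfies (A) with $\kappa=2d/\gamma$. By (5), $x_i'$ fails to be $(1,\Delta)$-uncrowded with probability at most $6kd\Delta/\gamma=\frac14$.

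By Markov's inequality, at least half of the $x_i'$ are uncrowded with probability at least $\frac12$. In that case the conclusion of Proposition 8 fails for $\nu'$. Therefore the sample is bad with probability at most $2e^{-n}$.

If the sample is not bad, (6) holds for every decision region containing all the balls $\mathcal B_\gamma(x_i)$. The rest of the proof of Theorem 2 applies unchanged. ∎

## D Proof of Theorem 7

Split the flipped points of each class into groups of size at most $\lfloor d/100\rfloor$, using $O(1+N/d)$ nonempty groups. For a group $\Gamma$, let $V_\Gamma$ be the span of the vectors $\operatorname{sgn}z\in\{-1,1\}^d$ of its points, with the convention $\operatorname{sgn}0=1$.

*Mark* every closed orthant whose sign vector lies in some $V_\Gamma$. A subspace of dimension $q$ contains at most $2^q$ sign vectors, because some $q$ coordinates determine the rest (Odlyzko, 1988). So at most $m2^{d/100}$ orthants are marked.

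Choose a generic $v_\Gamma\in V_\Gamma^\perp$, scaled so that $|\langle v_\Gamma,\sigma\rangle|\ge1$ for all sign vectors $\sigma\notin V_\Gamma$. Choose $t>0$ smaller than every $|z_l|$ in the training set, which is possible almost surely. Define
$$\psi(u)=\mathrm{ReLU}(u+1)-2\,\mathrm{ReLU}(u)+\mathrm{ReLU}(u-1)=\max(0,1-|u|),$$
$$\chi_l(z)=\mathrm{ReLU}(z_l/t+1)-\mathrm{ReLU}(z_l/t-1)-1,\qquad P(z)=\sum_l\psi(z_l/t)=\|\chi(z)-\operatorname{sgn}z\|_1.$$
The first layer has $3d+2$ neurons and provides $\chi$, $P$ and $\mathrm{ReLU}(\pm b)$.

With $L=\sum_\Gamma\|v_\Gamma\|_\infty$, put
$$F_\pm(z)=\sum_{\Gamma\text{ on the sphere }b=\pm1}\psi\big(\langle v_\Gamma,\chi(z)\rangle\big)-L\,\mathrm{ReLU}(P(z)).$$
Since $\psi$ is 1-Lipschitz, $F_\pm(z)\le\sum_\Gamma\psi(\langle v_\Gamma,\operatorname{sgn}z\rangle)$, where the sum is over the same groups. Equality holds at training points. Thus $F_\pm\le0$ outside the marked orthants, and $F_\pm\ge1$ at flipped points with $b=\pm1$.

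The second layer contains the ReLUs appearing in $F_\pm$, and two more that pass on $b$. The preactivations in $F_\pm$ are bounded. Subtracting a large multiple of $\mathrm{ReLU}(\mp b)$ from them leaves $F_\pm$ unchanged when $\pm b\ge0$, and makes it zero when $\pm b\le-\frac12$. We obtain a network with
$$g(z,b)=\begin{cases}b-2F_+(z),&b\ge\frac12,\\ b+2F_-(z),&b\le-\frac12.\end{cases}$$
Its first layer has $O(d)$ nonzero weights. Each of its $O(1+N/d)$ second-layer neurons has $O(d)$ weights.

The classifier $f=\mathbf 1\{g>0\}$ fits all flipped labels. It also fits every clean point outside the marked orthants. Conditionally on the flipped samples, some clean point lies in a marked orthant with probability at most $m^22^{d/100-d}\le e^{-d/2}$.

A test point $(z,b)$ is vulnerable at radius $\frac14$ only if $z$ is within $\frac14$ of a marked orthant. Let $h$ be the distance from $z$ to a fixed orthant. Then $h$ is 1-Lipschitz, $h\le1$ and $\mathbb Eh^2=\frac12$, so $\mathbb Eh\ge\frac12$. Concentration on the sphere gives $\mathbb P(h\le\mathbb Eh-u)\le e^{-(d-2)u^2/2}$ (Ledoux, 2001). Therefore
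$$\mathcal R_{1/4}(f,\mu)\le1.01^d\,2^{d/100}\,e^{-(d-2)/32}\le e^{-d/100}.\qquad∎$$
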